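# The Cost of Merging Rounds of Monotonic GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotonic graph neural network (MGNN) transforms a knowledge graph in the same way as one round of application of a Datalog program. We ask whether several rounds can be merged into one deeper network. For ReLU MGNNs, we show that this is always possible, but that the worst-case cost is doubly exponential. Moreover, this cost arises for every additional round. We construct ReLU MGNNs of dimension six with $O(d)$ layers such that, for each $r\ge1$, any $r$ ReLU MGNNs that together simulate $r+1$ rounds have size $2^{2^{\Omega(d)}}$ and dimension $\Omega(d)$. This holds for any number of layers, arbitrary real weights, and arbitrary auxiliary predicates, and we prove matching upper bounds. The proof rests on an inequality that relates the features on a product of two graphs to the features on its factors. As a consequence, a single negative weight can make a ReLU network doubly exponentially smaller.

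## 1 Introduction

Tena Cucala, Cuenca Grau, Kostylev, and Motik (2022) introduced MGNNs as trainable transformations of knowledge graphs whose predictions have symbolic explanations. An MGNN $\mathcal M$ uses nonnegative weights, max aggregation, and a monotonic activation function; the networks trained in that work use ReLU. The induced operator $T_{\mathcal M}$ on datasets coincides with one round of application of a Datalog program.

Reasoning usually takes more than one round. For example, a first round may classify both novels and plays as literary works, and a second round may look for patterns among literary works. We can reproduce this by applying $T_{\mathcal M}$ twice. It is natural to expect that one network of twice the depth would do as well, so that a modeller never needs to choose between rounds and layers. After all, little separates the two copies of $\mathcal M$ except the threshold that turns features into facts.

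We show that this expectation fails as badly as it can.

- **No round can be saved cheaply.** For each $d$, there is a ReLU MGNN of size $O(d)$ such that simulating $r+1$ of its rounds by $r$ ReLU MGNNs requires size $\Omega(2^{2^{d-2}})$.
- **Depth does not help.** The simulation also requires dimension $\Omega(d)$, although the original network has dimension six.
- **Both bounds are tight.** Any sequence of MGNNs can be merged into a ReLU MGNN of doubly exponential size and linear dimension.

Known logical characterisations of MGNNs (Tena Cucala et al., 2023; Wałęga & Cuenca Grau, 2026) cannot detect this phenomenon, because they leave size and dimension unrestricted. Nor is it enough to count the rules of the unfolded program, since small MGNNs can represent very large programs. We instead identify a law that ReLU MGNNs obey in addition to monotonicity, and that a threshold breaks. The proofs are in the appendix.

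## 2 MGNNs and a Product Inequality

A *dataset* is a finite set of unary and binary facts over $\delta$ fixed predicates. Constants are *adjacent* if they occur together in a binary fact. We use the encoding $G_D$ of Tena Cucala et al. (2022), which has vertices of two *sorts*: a vertex $v_a$ for each constant $a$ of $D$, and vertices $v_{a,b}$ and $v_{b,a}$ for all adjacent $a$ and $b$. Undirected edges of colours $c_1$, $c_2$, and $c_3$ join $v_{a,b}$ to $v_a$, $v_b$, and $v_{b,a}$, respectively, and an edge of colour $c_4$ joins $v_a$ to $v_b$. The label $\mathbf v^0\in\{0,1\}^\delta$ records the unary facts of $a$ if $v=v_a$, and the binary facts of $(a,b)$ if $v=v_{a,b}$. We write $N_c(v)$ for the set of $c$-neighbours of $v$.

**Definition 1.** An *MGNN* $\mathcal M$ with $L$ layers computes vectors $\mathbf v^\ell$ of length $\delta_\ell$, where $\delta_0=\delta_L=\delta$, by

$$\mathbf v^\ell=\sigma_\ell\Big(\mathbf A^\ell\mathbf v^{\ell-1}+\sum_c\mathbf B^\ell_c\max\{\mathbf w^{\ell-1}\mid w\in N_c(v)\}+\mathbf b^\ell\Big).\tag{1}$$

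The matrices are nonnegative, $\max\emptyset=\mathbf 0$, and each $\sigma_\ell:\mathbb R\to\mathbb R_{\ge0}$ is nondecreasing. The dataset $T_{\mathcal M}(D)$ is obtained by applying a nondecreasing Boolean function $\mathsf{cls}$ to the entries of each $\mathbf v^L$, and reading unary facts off the vertices $v_a$ and binary facts off the vertices $v_{a,b}$. The *size* of $\mathcal M$ is $\delta_1+\dots+\delta_L$, and its *dimension* is $\max_\ell\delta_\ell$. Layer $\ell$ is *convex* if $\sigma_\ell$ is convex.

This extends the original definition only by letting the activation depend on the layer. In a *ReLU MGNN*, all layers use $\max(0,x)$. The *truncated ReLU* $\min(1,\max(0,x))$ is not convex.

Inequalities between vectors are coordinatewise. If $h$ is a homomorphism between datasets, then in every layer the features of $v$ are at most those of $h(v)$. The proof of this fact by Tena Cucala et al. (2022, Lemma A2 and Theorem 8) treats each layer separately, so it covers Definition 1.

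Let $D_\top$ consist of all facts over a single constant $t$. For a vertex $v$, let $\hat v$ be the vertex of $G_{D_\top}$ of the same sort. Every dataset maps homomorphically to $D_\top$, so the *deficit*

$$\Delta^\ell(v)=\hat{\mathbf v}^\ell-\mathbf v^\ell$$

is nonnegative. A triple $(v,v',u)$ of vertices of one sort is *subadditive in layer $\ell$* if $\Delta^\ell(u)\le\Delta^\ell(v)+\Delta^\ell(v')$.

**Proposition 2.** *Let layer $\ell$ be convex, and let $(v,v',u)$ be subadditive in layer $\ell-1$. Assume that, for each colour $c$ and all $w\in N_c(v)$ and $w'\in N_c(v')$, some $z\in N_c(u)$ makes $(w,w',z)$ subadditive in layer $\ell-1$. Then $(v,v',u)$ is subadditive in layer $\ell$.*

Consider the product of two encodings, whose vertices are the pairs of vertices of equal sort, labelled by the minimum of the two labels. If all layers are convex, induction gives

$$\Delta^\ell((v,v'))\le\Delta^\ell(v)+\Delta^\ell(v').$$

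This is a numeric analogue of the preservation of conjunctive queries under products. A feature that is nearly maximal on two graphs must be nearly maximal on the structure they share. Hence, it cannot serve as the truth value of a disjunction that the two graphs satisfy for different reasons.

## 3 Merging Rounds

We use a unary predicate $C$ and binary predicates $P,Q,R,S$. A constant $a$ satisfies the query $\exists X.\varphi$ if some $b$ with $X(a,b)$ satisfies $\varphi$. For $d\ge2$, let

$$\begin{aligned}
\mathsf{tree}_0(\varphi)&=\varphi,&\mathsf{tree}_{j+1}(\varphi)&=\exists R.\mathsf{tree}_j(\varphi)\wedge\exists S.\mathsf{tree}_j(\varphi),\\
\mathsf{all}(\varphi)&=\exists R.\mathsf{tree}_d(\varphi),&\mathsf{any}(\varphi)&=\exists P.\exists P.\varphi\vee\exists Q.\exists Q.\varphi.
\end{aligned}$$

**Definition 3.** The dataset $T_d(D)$ consists of the binary facts of $D$ and the facts $C(a)$ such that $a$ satisfies $\mathsf{any}(\mathsf{all}(C))$ in $D$.

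Thus, $T_d$ applies four copying rules and two tree-like rules once. Its $j$-fold composition $T_d^j$ derives $C(a)$ exactly when $a$ satisfies $(\mathsf{any}\circ\mathsf{all})^j(C)$.

**Proposition 4.** *Operator $T_d$ is realised by a ReLU MGNN $\mathcal M_d$ of dimension six with $2d+6$ layers, weights in $\{0,1\}$, and biases in $\{0,-1\}$.*

Networks can be stacked efficiently if we allow one nonconvex layer between consecutive rounds.

**Proposition 5.** *Let $\mathcal M_1,\dots,\mathcal M_r$ be ReLU MGNNs of total size $s$ and dimension at most $k$. Then $T_{\mathcal M_r}\circ\dots\circ T_{\mathcal M_1}$ is realised by an MGNN of size $O(s)$ and dimension $O(k)$ in which $r-1$ layers use truncated ReLU and all others use ReLU.*

Our main theorem shows that none of these layers can be spared, even if the remaining ones use arbitrary activations and are placed anywhere in the network.

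**Theorem 6.** *Let $d\ge2$ and $r\ge1$. Let $\mathcal N$ be an MGNN with fewer than $r$ nonconvex layers that derives the same $C$-facts as $T_d^{r+1}$ on every dataset. Then $\mathcal N$ has size at least $2^{2^{d-2}}$ and dimension at least $(d-\lceil\log_2d\rceil-3)/12$.*

Intuitively, a tree satisfying $\mathsf{all}(\mathsf{any}(\varphi))$ chooses between $P$ and $Q$ at each leaf. Two trees that choose differently have a product that violates the query. By Proposition 2, each feature can therefore be nearly maximal, relative to a negative example, for only one pattern of choices. A small network misses some pattern entirely. Two copies of that pattern then yield a positive example whose features are at most the average of those of two negative examples, and convex layers preserve this relationship. A nonconvex layer can break it, but by then the network has learned nothing about the enclosing query, so the argument starts afresh one level higher. For the dimension bound, we show in addition that recognising even one pattern requires many features at once.

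**Corollary 7.** *Let $\mathcal M_1,\dots,\mathcal M_r$ be ReLU MGNNs, possibly with auxiliary predicates, whose successive application derives the same $C$-facts as $T_d^{r+1}$ on every dataset over $C,P,Q,R,S$. Then their total size is $\Omega(2^{2^{d-2}})$, and one of them has dimension $\Omega(d)$.*

This follows by applying Proposition 5, deleting the input and output coordinates of the auxiliary predicates, and applying Theorem 6. The implied constants do not depend on $r$. We next give the matching upper bound.

**Theorem 8.** *Let $\mathcal M_1,\dots,\mathcal M_r$ be arbitrary MGNNs over $\delta$ predicates, with total size $s$ and $L$ layers in total. Then $T_{\mathcal M_r}\circ\dots\circ T_{\mathcal M_1}$ is realised by a ReLU MGNN of size $2^{2^{O(s)}}$ and dimension $O(\delta+L)$.*

In particular, the least size of a ReLU MGNN realising $T_d^2$ is $2^{2^{\Theta(d)}}$, and the least dimension is $\Theta(d)$.

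Finally, we consider relaxing the other restrictions on MGNNs. The *monotonic max-sum GNNs* of Tena Cucala et al. (2023) may aggregate in layer $\ell$ by summing the $k_\ell\le\infty$ largest values in each coordinate.

**Corollary 9.** *(i) Both bounds of Theorem 6 hold for every monotonic max-sum GNN with a convex activation that realises $T_d^2$ under the encoding of Section 2. (ii) Operator $T_d^2$ is realised by a ReLU network of form (1), of dimension six and size $O(d)$, in which exactly one matrix entry is negative.*

## 4 Related Work

*Expressiveness of monotonic GNNs.* Tena Cucala et al. (2023) showed that tree-like programs can be translated back into monotonic max GNNs. Wałęga and Cuenca Grau (2026) characterised such networks by existential positive modal logic. Theorem 8 is a quantitative version of such translations, and its first step adapts the rule construction of Tena Cucala et al. (2022, Theorem 10). We know of no earlier lower bound on the cost of composing these networks.

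*Activation functions.* Barceló et al. (2020) evaluate formulas using truncated ReLU and one feature per subformula, and Proposition 4 uses their encoding of conjunction. With sum aggregation and arbitrary weights, ReLU is strictly more expressive than truncated ReLU (Barceló et al., 2026). For the size of MGNNs, our results give a separation in the opposite direction.

*Monotone feed-forward networks.* Mikulincer and Reichman (2022) note that nonnegative ReLU networks compute only convex functions, and they prove an exponential gap between monotone and general threshold networks. Closest to Proposition 2 is the result of Bakaev et al. (2025) that nonnegative ReLU networks have order-preserving gradients and so cannot approximate the maximum of two numbers. The underlying scalar inequality also appears in the theory of deep submodular functions (Bilmes & Bai, 2017). These results do not apply directly to MGNNs, which take maxima in every layer and can express all operators considered here. Passing to products of graphs is what lets an inequality survive aggregation. Corollary 9(ii) parallels the result of Valiant (1980) that one subtraction can shrink an arithmetic circuit exponentially.

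*Proof techniques.* Our negative examples resemble the homomorphism duals of trees (Nešetřil & Tardif, 2000). The dimension bound adapts the argument of Paterson and Hewitt (1970) for pebbling binary trees.

## 5 Conclusion and Future Work

We have shown that rounds and layers are different resources for ReLU MGNNs: each additional round can save a doubly exponential number of features, and no greater saving is possible. One nonconvex layer per round boundary removes the gap. Our results concern exact representation. It remains to determine whether the gap affects training on real knowledge graphs, and to characterise the programs that have small ReLU MGNNs.

## A Proofs

We write $\max_c x$ for the maximum of a feature $x$ over the $c$-neighbours of a vertex. ReLU layers can copy features, since features are nonnegative.

### A.1 Proof of Proposition 2

Let $\mu_c(v)$ be the maximum for colour $c$ in (1), and let $\rho(v)$ be the argument of $\sigma_\ell$. Monotonicity gives $\mu_c(v),\mu_c(v')\le\mu_c(\hat v)$ and $\rho(v),\rho(v')\le\rho(\hat v)$. We claim that

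$$\mu_c(v)+\mu_c(v')\le\mu_c(u)+\mu_c(\hat v).$$

This is immediate if $N_c(v)$ or $N_c(v')$ is empty. Otherwise, fix a coordinate, choose $w$ and $w'$ attaining the two maxima in it, and take $z$ from the assumption. Subadditivity says that $\mathbf w^{\ell-1}+\mathbf w'^{\ell-1}\le\mathbf z^{\ell-1}+\hat{\mathbf w}^{\ell-1}$. Since $\hat w\in N_c(\hat v)$, the claim follows.

The matrices are nonnegative, so $\rho(v)+\rho(v')\le\rho(u)+\rho(\hat v)$. Fix a coordinate, and call these four numbers $\alpha,\beta,\eta,\gamma$, in that order. Since $\alpha,\beta\le\gamma$, convexity and then monotonicity give

$$\sigma_\ell(\alpha)+\sigma_\ell(\beta)\le\sigma_\ell(\alpha+\beta-\gamma)+\sigma_\ell(\gamma)\le\sigma_\ell(\eta)+\sigma_\ell(\gamma).$$

This is subadditivity in layer $\ell$. ∎

### A.2 Proof of Proposition 4

We copy the four binary features throughout and keep two further features $x$ and $y$, both initially read from $C$. An *$(X,Y)$-block* has two layers. The first sets

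$$x:=\mathrm{ReLU}(X+\max\nolimits_{c_2}x-1),\qquad y:=\mathrm{ReLU}(Y+\max\nolimits_{c_2}y-1).$$

The second sets $x:=\max_{c_1}x$ and $y:=\max_{c_1}y$. If $x$ and $y$ were the truth values of $\varphi$ and $\psi$ at the vertices $v_a$, they are now those of $\exists X.\varphi$ and $\exists Y.\psi$. In a *conjunctive* block, the second layer instead sets both features to $\mathrm{ReLU}(\max_{c_1}x+\max_{c_1}y-1)$.

We apply $d$ conjunctive $(R,S)$-blocks, one $(R,R)$-block, and two $(P,Q)$-blocks. We let the very last layer output the sum of its two maxima in position $C$, and we set $\mathsf{cls}(z)=1$ exactly for $z\ge1$. ∎

### A.3 Proof of Proposition 5

By induction on layers, each feature of an MGNN takes finitely many values over all datasets. For large $K$, we can thus multiply a feature $x$ by a Boolean feature $y$ using $\mathrm{ReLU}(x+K(y-1))$. Also, the truncated ReLU of $Kx$ is the truth value of $x>0$.

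We first compute $\gamma$ as the sum of $\max_{c_4}1$ and the unary input features, and $\gamma'=\max_{c_3}1$. These are positive exactly at the vertices $v_a$ and $v_{a,b}$, respectively, and we keep them throughout.

Let $D_j$ be the result of $j$ rounds on $D$; then $G_{D_j}$ is a subgraph of $G_D$ up to labels. We maintain features $o_X$ that are positive at the vertex of a fact over $X$ exactly if that fact is in $D_j$. For $j=1$, we run $\mathcal M_1$ and apply $\mathrm{ReLU}(x-\theta)$ to each output. Here $\theta$ is the largest attainable output classified as $0$, or $-1$ if there is none.

To start round $j+1$, we compute

$$\alpha=\sum_{X\text{ unary}}o_X+\sum_{X\text{ binary}}(\max\nolimits_{c_1}o_X+\max\nolimits_{c_2}o_X),\qquad\beta=\sum_{X\text{ binary}}(o_X+\max\nolimits_{c_3}o_X).$$

One truncated layer replaces each of $o_X,\alpha,\beta,\gamma,\gamma'$ by the truth value of its being positive. We multiply $\alpha$ and the unary $o_X$ by $\gamma$, and we multiply $\beta$ and the binary $o_X$ by $\gamma'$. Now $\alpha+\beta$ is the indicator of the vertices of $G_{D_j}$. The features $o_X$ give the labels of these vertices and vanish elsewhere.

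We simulate each layer of $\mathcal M_{j+1}$ by a constant number of ReLU layers, multiplying the result by $\alpha+\beta$. As absent vertices carry zeros, aggregation over $c_1,c_2,c_3$ needs no change. Aggregation of $x$ over $c_4$ in $G_{D_j}$ equals $\alpha\cdot\max_{c_1}(\beta\cdot\max_{c_2}x)$. We obtain the new $o_X$ as for $j=1$, again multiplying by $\alpha+\beta$. After round $r$, we classify exactly the positive values as $1$. ∎

### A.4 Proof of Theorem 6

We need a second way of comparing vertices across a layer.

**Lemma A1.** *Let $v,u,u'$ have the same sort and satisfy $2\mathbf v^{\ell-1}\le\mathbf u^{\ell-1}+\mathbf u'^{\ell-1}$. Assume that, for each colour $c$ and each $w\in N_c(v)$, there are $z\in N_c(u)$ and $z'\in N_c(u')$ with $2\mathbf w^{\ell-1}\le\mathbf z^{\ell-1}+\mathbf z'^{\ell-1}$. If layer $\ell$ is convex or $u=u'$, then $2\mathbf v^\ell\le\mathbf u^\ell+\mathbf u'^\ell$.*

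*Proof.* The assumptions give $2\mu_c(v)\le\mu_c(u)+\mu_c(u')$, and hence $2\rho(v)\le\rho(u)+\rho(u')$. Now apply monotonicity of $\sigma_\ell$ and, if $u\ne u'$, convexity. ∎

Assume for a contradiction that $\mathcal N$ violates one of the two bounds of the theorem. Let $L$ be its number of layers and $k$ its dimension.

A dataset is *saturated* if it contains $C(t)$ and the facts $X(t,a)$ for all binary $X$ and all its constants $a$. In such a dataset, $v_t$ and $v_{t,t}$ have deficit zero. To *extend* a saturated dataset, we add fresh constants and facts whose first argument is fresh, and then saturate again. Sending the fresh constants to $t$ is a homomorphism back to the original dataset. Hence, extension changes neither the features of old vertices nor the queries that old constants satisfy.

**Definition A2.** A query $\varphi$ is *hidden until layer $\ell$* if some saturated dataset has constants $p\ne t$ and $n$ such that $p$ satisfies $\varphi$, $n$ does not, and $\mathbf v_p^i\le\mathbf v_n^i$ for $0\le i\le\ell$.

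**Lemma A3.** *Let $\ell\le\ell'\le L$, and let all layers strictly between $\ell$ and $\ell'$ be convex. If $\varphi$ is hidden until $\ell$, then $\mathsf{all}(\mathsf{any}(\varphi))$ is hidden until $\ell'$.*

*Proof.* Call layer $i$ *early* if $0\le i\le\ell$, and *late* if $\ell<i<\ell'$. We take a dataset with $p$ and $n$ as in Definition A2 and extend it in two ways.

First, we add the following *negative constants*, where $F_0=\{n_0\}$ and $F_j=\{n_j^R,n_j^S\}$ for $1\le j\le d$.

| Constant | Restricts | Facts |
|---|---|---|
| $n_X$ for $X\in\{P,Q\}$ | $X$ | $X(n_X,n)$ |
| $n_0$ | $P$ and $Q$ | $P(n_0,n_P)$ and $Q(n_0,n_Q)$ |
| $n_j^X$ for $X\in\{R,S\}$ | $X$ | $X(n_j^X,f)$ for each $f\in F_{j-1}$ |

For each negative constant $u$ and each binary $Y$ that $u$ does not restrict, we also add $Y(u,t)$. By induction, no member of $F_j$ satisfies $\mathsf{tree}_j(\mathsf{any}(\varphi))$.

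Second, we add patterns. A *pattern* is a complete binary tree of fresh constants, called *nodes*, in which each inner node has one $R$-child and one $S$-child. Each leaf $a$ has a *letter* $X\in\{P,Q\}$ and facts $X(a,b)$ and $X(b,p)$, where $b$ is a fresh constant called a *link*. Leaves have height $0$, and a node of height $j$ satisfies $\mathsf{tree}_j(\mathsf{any}(\varphi))$. We add one pattern of height $d-1$ for each assignment of letters. Two nodes *differ* if their subtrees have different heights or different assignments of letters.

We say that every node *matches* every member of $F_0\cup\dots\cup F_d$, and that every link matches $n_P$ and $n_Q$. If $a$ matches $u$, then $a$ has at most one successor along a predicate restricted by $u$; we call it $a\cdot u$ if it exists. For $b$ adjacent to $a$, the pair $(b,f)$ is a *move from $(a,u)$* in either of these cases:

- $b=a\cdot u$, and both $X(a,b)$ and $X(u,f)$ hold for some $X$;
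- $b$ is not $a\cdot u$, and $f=t$.

Every $b$ adjacent to $a$ occurs in some move. For each move, the substitution $a\mapsto u$, $b\mapsto f$ preserves all facts between $a$ and $b$. Moreover, either $b$ matches $f$, or $f=t$, or $(b,f)=(p,n)$.

**Claim 1.** *If $a$ matches $u$ and $(b,f)$ is a move from $(a,u)$, then each early layer $i$ satisfies $\mathbf v_a^i\le\mathbf v_u^i$, $\mathbf v_{a,b}^i\le\mathbf v_{u,f}^i$, and $\mathbf v_{b,a}^i\le\mathbf v_{f,u}^i$.*

For $i=0$, this holds since $a$ has no unary facts and moves preserve binary facts. If the claim holds in an early layer, then $\mathbf v_b\le\mathbf v_f$ holds there for every move, by the three alternatives above. Lemma A1 with $u=u'$ thus gives the induction step.

We next define *separated* triples inductively. A triple $(a,a',u)$ in which $a$ and $a'$ match $u$ is separated if

- $a\cdot u$ or $a'\cdot u$ does not exist, or
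- $(a\cdot u,\,a'\cdot u,\,f)$ is separated for some move $(a\cdot u,f)$ from $(a,u)$.

**Claim 2.** *Let $(a,a',u)$ be separated. Then $(v_a,v_{a'},v_u)$ is subadditive in all early and late layers. So are $(v_{a,b},v_{a',b'},v_{u,f})$ and $(v_{b,a},v_{b',a'},v_{f,u})$, provided that $b$ is adjacent to $a$, $b'$ is adjacent to $a'$, and either*

1. *$f=t$, and $(b,t)$ is a move from $(a,u)$ or $(b',t)$ is a move from $(a',u)$; or*
2. *$(b,f)$ is a move from $(a,u)$, and $(b,b',f)$ is separated.*

In an early layer, Claim 1 bounds the features of one of the first two vertices by those of the third. This suffices because deficits are nonnegative.

For late layers, we use induction on all these triples simultaneously. By the definition of separation, for all $b$ and $b'$ some $f$ satisfies condition 1 or 2. In either case, $(v_b,v_{b'},v_f)$ is subadditive in the preceding layer: trivially if $f=t$, and by induction otherwise. This verifies the assumption of Proposition 2 for $(v_a,v_{a'},v_u)$. It also does so for the other triples, since the only neighbours of $v_{a,b}$ are $v_a$, $v_b$, and $v_{b,a}$.

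**Claim 3.** *Let $a$ and $a'$ be nodes, where $a$ has height $j$. If they have $X$-children that differ, then $(a,a',n_j^X)$ is separated. If $a$ and $a'$ differ, then $(a,a',u)$ is separated for some $u\in F_j$.*

We use induction on $j$. The first statement follows from the second for $j-1$. For the second statement with $j\ge1$, either $a'$ is a leaf, so that $a'\cdot n_j^R$ does not exist, or the first statement applies. Now let $j=0$, and let $X$ be the letter of $a$. If $a'$ is an inner node, then $a'\cdot n_0$ does not exist. Otherwise, $a'$ has the other letter, so its link has no $X$-successor and $(a\cdot n_0,a'\cdot n_0,n_X)$ is separated.

Write $m=n_{d-1}^R$. The next claim is the only place where we use the assumption that $\mathcal N$ violates a bound.

**Claim 4.** *The root $y$ of some pattern satisfies $2\Delta^i(v_y)\ge\Delta^i(v_m)$ in all early and late layers $i$.*

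By Claim 1, every root satisfies this inequality in the early layers.

*Case 1: the size of $\mathcal N$ is less than $2^{2^{d-2}}$.* Choose $2^{2^{d-2}}$ roots whose $R$-children pairwise differ. By Claims 2 and 3, any two of these roots $y$ and $y'$ satisfy $\Delta^i(v_y)+\Delta^i(v_{y'})\ge\Delta^i(v_m)$. Thus, in each coordinate of each late layer, at most one of them violates the required inequality. There are fewer such coordinates than roots, so some root never violates it.

*Case 2: $12k<d-e-3$, where $e=\lceil\log_2d\rceil$.* Since $2^{2^e}\ge2^d$, we can choose a pattern in which the nodes of height $e$ pairwise differ. Any two distinct nodes of height at least $e$ in this pattern then differ. Let $y$ be its root, and call its nodes of height greater than $e$ *high*. Let $W$ be the set of vertices that mention only high nodes and $t$.

A *path* $\pi$ is a descending sequence of nodes $y=a_{d-1},\dots,a_e$ whose first edge is an $R$-edge. For $j>e$, let $g_\pi(a_j)=n_j^X$, where $X(a_j,a_{j-1})$ holds. Let $g_\pi$ send all other constants to $t$. It induces a map on $W$ that preserves coloured edges. If $v\in W$ mentions a node of $\pi$, let $a$ be the highest such node. If $v$ also mentions a second constant $b$, then $(b,g_\pi(b))$ is a move from $(a,g_\pi(a))$.

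The vertices of $W$ that mention a node have four *shapes*: $v_\bullet$, $v_{\bullet,\bullet}$, $v_{\bullet,t}$, and $v_{t,\bullet}$, where $\bullet$ stands for a node. If $v,v'\in W$ have the same shape and share no node, then every path $\pi$ and every late layer $i$ satisfy

$$\Delta^i(g_\pi(v))\le\Delta^i(v)+\Delta^i(v').\tag{2}$$

This is trivial if $v$ mentions no node of $\pi$. Otherwise, take $a$ and, if present, $b$ as above, and let $a'$ and $b'$ occupy the same positions in $v'$. By Claim 3, $(a,a',g_\pi(a))$ is separated, and so is $(b,b',g_\pi(b))$ if $b$ lies on $\pi$. Claim 2 now gives (2), by condition 2 if $b$ lies on $\pi$ and by condition 1 if it does not.

Say that $\pi$ is *blocked at $v\in W$ in layer $i$* if $2\Delta^i(v)<\Delta^i(g_\pi(v))$ holds in some coordinate. By Claim 1, no path is blocked in an early layer. Suppose that $y$ does not satisfy Claim 4. Then all paths are blocked at $v_y$ in some late layer. Let $i$ be the first layer in which every path is blocked somewhere; this layer is late. Let $\pi=(a_{d-1},\dots,a_e)$ be blocked nowhere in layer $i-1$.

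No path is ever blocked at $v_t$. All neighbours of any other $v\in W$ lie in $W$, unless $v=v_a$ for a node $a$ of height $e+1$. We apply Lemma A1 to $v$, $g_\pi(v)$, and whichever of $v_t$ and $v_{t,t}$ has the sort of $v$. It shows that, in layer $i$, path $\pi$ can be blocked only at these exceptional vertices $v_a$.

For $e+2\le j\le d-2$, let $\pi_j$ be a path that follows $\pi$ down to $a_j$ and then takes the other child. Let $w_j$ be a vertex at which $\pi_j$ is blocked in layer $i$. Then $w_j$ mentions a node of $\pi_j$, as otherwise $g_{\pi_j}(w_j)$ would have deficit zero. If all nodes of $\pi_j$ in $w_j$ had height greater than $j$, then $g_{\pi_j}(w_j)=g_\pi(w_j)$, and $\pi$ would be blocked at a nonexceptional vertex. Hence, $w_j$ mentions a node of $\pi_j$ of height at most $j$. Each node of $w_j$ is therefore one of $a_{j+1},a_j,a_{j-1}$ or lies in the subtree that $\pi_j$ enters from $a_j$.

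It follows that $w_j$ and $w_{j'}$ share no node if $|j-j'|\ge3$. Taking every third $j$, we obtain at least $(d-e-3)/3>4k$ such vertices. Two of them, $w_j$ and $w_{j'}$, have the same shape and witness blocking in the same coordinate. In that coordinate,

$$\Delta^i(w_j)+\Delta^i(w_{j'})<\tfrac12\Delta^i(g_{\pi_j}(w_j))+\tfrac12\Delta^i(g_{\pi_{j'}}(w_{j'})).$$

By (2), applied once for each path, the right-hand side is at most the left-hand side. This contradiction proves Claim 4.

To finish the lemma, we extend the dataset by a second copy of the pattern from Claim 4. By symmetry, its root $z$ has the same features as $y$. We extend once more by constants $x,p',n'$ and the facts

$$R(p',x),\quad R(x,y),\quad S(x,z),\quad R(n',n_d^R),\quad R(n',n_d^S).$$

Then $p'$ satisfies $\mathsf{all}(\mathsf{any}(\varphi))$ and $n'$ does not. The maps

$$g_1:(p',x,y,z,t)\mapsto(n',n_d^R,m,t,t),\qquad g_2:(p',x,y,z,t)\mapsto(n',n_d^S,t,m,t)$$

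preserve all facts that mention $p'$ or $x$. Let $V$ be the set of vertices that mention $p'$ or $x$. Their only neighbours outside $V$ are $v_y$, $v_z$, and $v_t$.

In the early layers, Claim 1 and Lemma A1 with $u=u'$ show inductively that the features of each $v\in V$ are at most those of $g_1(v)$, and also at most those of $g_2(v)$. In the late layers, Claim 4 gives $2\mathbf v_y^i=2\mathbf v_z^i\le\mathbf v_m^i+\mathbf v_t^i$. By Lemma A1, the features of each $v\in V$ therefore remain at most the average of those of $g_1(v)$ and $g_2(v)$. Finally, $g_1(v_{p'})=g_2(v_{p'})=v_{n'}$, so Lemma A1 applies to $v_{p'}$ also in layer $\ell'$, whatever its activation. Thus, $\mathbf v_{p'}^i\le\mathbf v_{n'}^i$ for all $i\le\ell'$. ∎

We now prove the theorem. Saturating $\{R(p,t),C(n)\}$ shows that $\mathsf{all}(C)$ is hidden until layer $0$. Choose $0=\ell_0\le\ell_1\le\dots\le\ell_r=L$ so that all nonconvex layers occur in this list. By $r$ applications of Lemma A3, the query $\psi=(\mathsf{all}\circ\mathsf{any})^r(\mathsf{all}(C))$ is hidden until $L$, say by $p$ and $n$.

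We extend the dataset by $P(p_2,p_1)$, $P(p_1,p)$, $P(n_2,n_1)$, and $P(n_1,n)$. Lemma A1 with $u=u'$, applied inductively to the vertices that mention $p_1$ or $p_2$, gives $\mathbf v_{p_2}^L\le\mathbf v_{n_2}^L$. The query $\mathsf{any}(\psi)=(\mathsf{any}\circ\mathsf{all})^{r+1}(C)$ holds at $p_2$ and fails at $n_2$. So $\mathcal N$ derives $C(p_2)$ but not $C(n_2)$, which contradicts the monotonicity of $\mathsf{cls}$. ∎

### A.5 Proof of Theorem 8

*Extracting rules.* Consider one MGNN $\mathcal M_j$ of size $s_j$ with $L_j$ layers, and a dataset $D$. For each constant $a$, we define a tree-shaped conjunction $K_\ell(a)$ with root variable $x$. Conjunction $K_0(a)$ lists the unary facts of $a$. To obtain $K_\ell(a)$, we start from $K_{\ell-1}(a)$. For each of $c_1,c_2,c_4$ and each coordinate of layer $\ell-1$, we choose an adjacent constant $b$, if there is one, that supplies the corresponding maximum at $v_a$. We add a fresh variable $y$, atoms between $x$ and $y$ for all facts between $a$ and $b$, and a fresh copy of $K_{\ell-1}(b)$ rooted at $y$.

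If a constant $a'$ of any dataset satisfies $K_\ell(a)$, then $\mathbf v_a^i\le\mathbf v_{a'}^i$ for $i\le\ell$. Indeed, let $b'$ be the match of the variable introduced for $b$. By induction, $v_{a'}$ and $v_{b'}$ dominate $v_a$ and $v_b$ up to layer $\ell-1$. A further induction on layers gives the same for the corresponding pair vertices, whose only other neighbours are their reversals. Hence, each term of (1) is at least as large at $v_{a'}$ as at $v_a$.

For each derived fact $A(a)$, we form the rule with head $A(x)$ and body $K_{L_j}(a)$. For each derived fact $X(a,b)$, we form the rule with head $X(x,y)$ whose body joins $K_{L_j}(a)$ and $K_{L_j}(b)$ by atoms for all facts between $a$ and $b$. By the preceding paragraph, these rules, taken over all $D$, define $T_{\mathcal M_j}$. Each has depth at most $L_j$ and at most $2\prod_{\ell<L_j}(1+3\delta_\ell)\le2\cdot4^{s_j}$ variables. As $\delta\le s_j$, each has $2^{O(s_j)}$ atoms.

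*Unfolding.* We repeatedly replace each body atom by the body of a rule for it from the preceding round, in all possible ways. This gives a program for the composition whose bodies are trees of depth at most $L$ with $2^{O(s)}$ atoms. Up to renaming, there are $2^{2^{O(s)}}$ such rules.

*Evaluating the rules.* Each body translates into a formula over $G_D$ of modal depth $O(L)$, built from input features, conjunction, and operators $\Diamond_c$ meaning "some $c$-neighbour satisfies". A child $y$ of $x$ with formula $\chi_y$ contributes

$$\Diamond_{c_1}\Big(\bigwedge_{X(x,y)}X\ \wedge\ \Diamond_{c_3}\bigwedge_{X(y,x)}X\ \wedge\ \Diamond_{c_2}\chi_y\Big).$$

For a binary head, we use the conjunction in parentheses together with $\Diamond_{c_1}\chi_x$.

The network keeps $\delta$ input features, $\delta$ accumulators, and $O(L)$ working features $z_1,z_2,\dots$. To evaluate a conjunction in $z_i$, it sets $z_i:=1$ and processes the conjuncts in turn. For an input feature $X$, it sets $z_i:=\mathrm{ReLU}(z_i+X-1)$. For $\Diamond_c\chi$, it evaluates $\chi$ in $z_{i+1}$ and sets $z_i:=\mathrm{ReLU}(z_i+\max_cz_{i+1}-1)$. It evaluates the rules one at a time, adding each result to the accumulator of the head predicate. Finally, it outputs the accumulators and classifies values of at least $1$ as $1$. The number of layers is linear in the length of the program. ∎

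### A.6 Proof of Corollary 9

(i) Tena Cucala et al. (2023, Section 4.1) show that, in a monotonic max-sum GNN, each $k_\ell=\infty$ can be replaced by a finite number without changing the output. So let $K\ge1$ bound all $k_\ell$. Given $D$, replace each constant by $K$ copies and each fact by all its instances over these copies. Operator $T_d^2$ derives $C$ at a copy of $a$ exactly if it derives $C(a)$ on $D$.

By induction on layers, all copies of a vertex have equal features. Aggregation thus yields $k_\ell$ times the maximum at a copy of $v_a$, and $\min(k_\ell,1)$ times the maximum at a copy of $v_{a,b}$. We obtain a network of form (1) that realises $T_d^2$, except that its nonnegative matrices depend on the sort of the vertex. Monotonicity under homomorphisms, Proposition 2, and Lemma A1 compare only vertices of equal sort. The proof of Theorem 6 with $r=1$ therefore applies unchanged.

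(ii) The output $x$ of $\mathcal M_d$ in position $C$ lies in $\{0,1,2\}$. Two further ReLU layers compute $x-\mathrm{ReLU}(x-1)=\min(x,1)$, using one negative entry. We then apply $\mathcal M_d$ again. This is correct because $T_d$ preserves the binary facts, and $\mathcal M_d$ derives nothing at a constant that occurs in no binary fact. ∎
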